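# Reliable Computation on Noisy Mesh Circuits with Constant Space Overhead and $\log^{1/d}$ Time Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider circuits on a grid of dimension $d=2$ or $3$ in which every gate and every unit of wire takes one clock cycle, and fails with a sufficiently small constant probability in each cycle. It is shown that, for $1\le L\le N$, any noiseless circuit of this kind with $N$ cells can be simulated by a noisy one with $O(N)$ cells, slowdown $O(L^{1/d})$, and failure probability $Ne^{-L}$ per simulated step. The gates depend on position but not on time. The initial state is encoded, and the final state decoded, by noiseless local maps. Thus $T$ steps can be run with error probability $\delta$ at energy overhead $O(\log^{1/d}(NT/\delta))$, provided $1\le\ln(NT/\delta)\le N$. In the same model, one round of any algorithm with constant-size states on a bounded-degree graph of $N$ vertices takes energy $O(N^{1+1/d}\log^{2+1/d}N)$, with failure probability $e^{-N}$. The factor $L^{1/d}$ is shown to be necessary for circuits that turn two separately encoded words into a fixed codeword of their bitwise AND. No lower bound is claimed for unrestricted simulations.

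## I. Introduction

The energy of error control decoding is governed by the distance that bits must travel. In the standard circuit models, a decoder of positive rate, block length $N$ and error probability $e^{-L}$ needs energy $\Omega(NL^{1/d})$ in $d$ dimensions [3], [4], [5]. Blake [1] recently reached this bound up to polylogarithmic factors, for sufficiently clean binary symmetric channels, by running LDPC decoders on a mesh.

These results assume that the circuit itself never errs, even when the target error probability is exponentially small. This paper moves the noise inside the circuit and asks how much energy it then takes to compute reliably.

We show that the factor $L^{1/d}$, which is needed just to decode on perfect hardware, is enough to protect an arbitrary mesh computation on noisy hardware, with encoded input and output. The number of cells grows by only a constant factor. For a computation of $T$ steps on $N$ cells with $\log T=O(N)$, the energy overhead is $O(\sqrt{\log NT})$ in the plane and $O(\sqrt[3]{\log NT})$ in space. Von Neumann's method has logarithmic overhead even when wires are free, and we know of no earlier sublogarithmic bound on a grid.

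There are two obstacles. First, a block of $L$ bits must be mixed in time $O(L^{1/d})$, so a constant fraction of the grid must carry useful traffic. That traffic decays as it moves, and there is no room to protect it by repetition. Second, the circuit has no reliable controller, so it must also maintain its own schedule.

**Note:** Distances are in the maximum norm, and adjacent cells are those at distance one. Implied constants may depend on $d$, on the word size of the simulated machine, and on its maximum degree. They never depend on $N$, $T$ or $L$.

## II. Paper outline

Section III reviews prior work and Section IV defines the model. Section V states the main theorems. Section VI introduces layouts, and Section VII proves the main technical result, the Wire Protection Lemma. Section VIII uses it to route a network of small processors through a noisy mesh. Section IX makes such a network compute on encoded data, and Section X deduces the main theorems. Section XI gives the lower bound and states the limitations of the results.

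## III. Prior work

The energy model is due to Thompson [2]. Blake [1] extends it to three dimensions. He shows that a message-passing step on a bounded-degree graph, with $O(\log N)$-bit messages, takes energy $O(N^{1+1/d}\log^3N\log\log N)$ on a noiseless mesh. His three-dimensional bound uses a circuit-folding assumption, which is not needed here.

Von Neumann [6] and Pippenger [7] obtain logarithmic overhead for noisy gates. Taylor [8] builds constant-rate memories from noisy parts. Spielman [9] computes on product polynomial codes with polylogarithmic overhead, by multiplying codewords and then reducing the degree. None of these constructions is confined to a grid.

On a grid, Cirel'son [10] protects one bit by a hard-wired hierarchy. Gács and Reif [11] simulate a one-dimensional array in real time on a three-dimensional one. The closest result to ours is Gács's self-correcting two-dimensional array [12]. It has constant space overhead and, as summarized in [13, Sec. 1.2], logarithmic time overhead. His array uses the same rule in every cell. Ours does not, as is usual in the Thompson model.

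Several of our ingredients are borrowed.

- Hierarchical simulation and the removal of sparse faults scale by scale come from [10], [12], [13]. So does the use of codes whose rates tend to one, which also appears in quantum fault tolerance [14], [15, Remark 4.6].
- Our arithmetic on encoded data follows [9], with the multiplicative algebraic geometry codes of Chen and Cramer [16].
- We use random intermediate routing [17] and random Cayley graphs [18].

What we add is a hierarchy that loses only a constant factor *in total* in density, speed and error exponent, and a time-invariant network that corrects $L$ bits in $O(L^{1/d})$ cycles on top of it. Our lower bound is a geometric relative of Elias's observation that coding does not help a bitwise AND [19]. The same exponent occurs in depth lower bounds for quantum encoders [20].

## IV. The Noisy Mesh Model

Fix $d\in\{2,3\}$.

**Definition 1.** A *mesh circuit* of word size $b$ is a cube of cells in $\mathbb Z^d$, each holding $b$ bits. In every clock cycle, each cell replaces its contents by a function of its own contents and those of the adjacent cells. The function may depend on the cell but not on time. Running $V$ cells for $T$ cycles takes energy $VT$.

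This is a Thompson model with constant-size cells, switching activity factor one, and signals that move one cell per cycle. Wires are made of cells like everything else.

The *fault set* $\mathcal F$ is a random set of pairs (cell, time), with times at least $1$. It has *noise level* $p$ if
$$\Pr[A\subseteq\mathcal F]\le p^{|A|}\quad\text{for every finite set }A.$$
Independent faults of probability at most $p$ are an example. At a fault, an adversary chooses the new contents of the cell.

**Definition 2.** Let $F$ map a finite set to itself. A mesh circuit *iterates $F$ with period $\tau$ and error $\varepsilon$* if there are maps $\mathrm{Enc}$ and $\mathrm{Dec}$ with the following property. For any $x$ and $T\ge1$, start the circuit in configuration $\mathrm{Enc}(x)$. Then, with probability at least $1-T\varepsilon$, the configuration at time $j\tau$ decodes to $F^j(x)$ for all $0\le j\le T$.

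In our construction, $\mathrm{Enc}$ forms codewords and loads them onto wires. The map $\mathrm{Dec}$ lets the bits in flight arrive and decodes them. Neither performs a step of $F$.

## V. Main Theorem Outline

There are constants $b_0$ and $p_0>0$, depending only on $d$, for which the following theorems hold. In both, the simulating circuit has word size $b_0$, the noise level is $p_0$, and $\mathrm{Enc}$ and $\mathrm{Dec}$ have circuits of size polynomial in $N$.

**Theorem 3.** *Let $F$ be the update map of a noiseless mesh circuit with $N$ cells and word size $b$, and let $1\le L\le N$. Then $F$ is iterated by a mesh circuit of $O(N)$ cells, with period $O(L^{1/d})$ and error $Ne^{-L}$. After rescaling one grid onto the other, each output of $\mathrm{Enc}$ or $\mathrm{Dec}$ depends only on inputs within distance $O(L^{1/d})$.*

Taking $L=\ln(NT/\delta)$ gives the energy bound in the abstract.

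**Theorem 4.** *Let a graph have $N\ge2$ vertices and maximum degree $d_{\max}$. Each vertex holds $b$ bits, which it updates by its own function of its state and its neighbours' states. The resulting map is iterated by a mesh circuit of $O(N\log N)$ cells, with period $O(N^{1/d}\log^{1+1/d}N)$ and error $e^{-N}$.*

So, for constant-size messages and encoded states, the energy per iteration obtained in [1] is achievable even when every gate and wire is noisy.

**Proof outline:** We first build a medium in which straight wires are dense, gates are sparse, and the number of faults in a large region has an exponential tail. On it we place many small processors, joined by long wires. The data are stored in flight on these wires, encoded by a tensor code of length $\Theta(L)$. They pass through the processors a constant number of times per simulated step. This network tolerates $\Omega(L)$ arbitrary faults per block in every window of $\Theta(L^{1/d})$ cycles, and the tail bound completes the proof.

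## VI. Layouts

### A. Rooms

A *gate* computes an arbitrary function with at most two input bits and two output bits. Each output feeds at most one input. A *circuit*, without the word mesh, is an acyclic network of gates. Its size is the number of its gates and terminals.

**Lemma 5.** *There is an absolute constant $g_1$ such that the following holds. Let $S\ge12$ and $\sigma=S^3$. Take a circuit of size at most $S$, and assign its terminals to the faces of a cube of side $\sigma$, with at most five in each cell of each face. By subdividing wires with identity gates, the circuit can be placed in the cube so that connected gates lie in equal or adjacent cells, each cell has at most $g_1$ gates, and the result is a layered circuit of depth $10S\sigma$.*

*Proof.* Insert identity gates to make the circuit layered, with inputs in layer $0$ and outputs in layer $S$. There are now at most $3S^2$ gates and at most $3S^2$ wires. Put the gates in distinct diagonal cells $(j,\dots,j)$ with $j\le\sigma/4$. Give each wire its own integer $w\in[\sigma/2,3\sigma/4]$.

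From each end of the wire, move along one axis until that coordinate equals $w$. Use the axis perpendicular to the face for a terminal, and the first axis for a gate. Then move within that hyperplane to $(w,\dots,w)$.

A cell lies on $d$ lines, each carrying $O(1)$ first legs, and on $d$ hyperplanes, each reserved for one wire. Every route has length between $\sigma/4$ and $6\sigma$. It can therefore be padded to exactly $10\sigma$ gates, using $O(1)$ gates per visited cell. ∎

We call such a cube a *room*.

### B. Levels

Put $g=g_1+55$. Let $c\ge9$ be an absolute integer, fixed in Lemma 7, and let $u_0$ be a sufficiently large power of two. Define
$$u_i=2^iu_0,\quad M_i=2^{u_i^2},\quad S_i=u_i^c,\quad \sigma_i=S_i^3,\quad \ell_i=10S_i\sigma_i,\quad H_i=M_i/\sigma_i.$$
Starting from $s_0=k_0=\Delta_0=\Gamma_0=1$, let
$$s_{i+1}=M_is_i,\qquad k_{i+1}=(1-1/u_i)M_i^{d-1}k_i,$$
$$\Delta_{i+1}=M_i\Delta_i+\ell_i\Gamma_i,\qquad \Gamma_{i+1}=(8H_i+1)\ell_i\Gamma_i.$$
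Then $s_i\le M_i^{1/3}$ and $\Gamma_i\le s_i^2$, so $\ell_i\Gamma_i\le M_i/u_i$. Since $\sum_i1/u_i=2/u_0$, it follows that
$$\tfrac12s_i^{d-1}\le k_i\le s_i^{d-1},\qquad s_i\le\Delta_i\le2s_i.\tag{1}$$

**Definition 6.** A *level-$i$ layout* lies on a cube of level-$i$ cells, each of which is a cube of $s_i^d$ physical cells. It has two kinds of elements.

1. *Gates*, at most $g$ per cell. A gate takes $\Gamma_i$ cycles, or $\Gamma_i+1$ if it is marked *slow*.
2. *Hops*, at most $k_i$ on each directed axis-parallel edge of the grid. A hop carries one bit across its edge in $\Delta_i$ cycles.

A gate output may feed a gate in the same or an adjacent cell. It may also feed a *segment*, which is a straight chain of hops from its cell to the cell of another gate. Every element accepts new inputs in every cycle.

An *event* is an element together with an output time. Its position is that time and a corner of its cell, taking the end cell for a hop. A *run* assigns values to all outputs at all integer times and obeys the rules outside a set of faulty events. A faulty hop event has *weight* $1$, and a faulty gate event has weight $u_i^9$. We write $\mathrm{wt}$ for total weight.

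By (1), the density and speed of the wires are within a factor of two of their physical values at every level. A level-$0$ layout is a mesh circuit of word size $b_0=4g+2d$.

## VII. The Main Technical Result: The Wire Protection Lemma

### A. Descending one level

**Lemma 7.** *For every level-$(i+1)$ layout $\mathcal L'$ there is a level-$i$ layout $\mathcal L$ on the same physical region, with its events partitioned into units, such that every run of $\mathcal L$ induces a run of $\mathcal L'$. Let $A$ be the fault set of the run of $\mathcal L$. Each induced fault is blamed on one unit, and every unit $U$ that receives blame satisfies the following.*

*(a) $\mathrm{wt}(A\cap U)\ge u_i^6$.*

*(b) The faults blamed on $U$ have total weight at most $(1+1/u_i)\,\mathrm{wt}(A\cap U)$.*

*(c) Together with these faults, $U$ has space-time diameter at most $10s_{i+1}^2$.*

*Proof.* We drop the index $i$. Call a level-$(i+1)$ cell a *tile*, and cut it into $H^d$ rooms, each $\sigma$ level-$i$ cells wide. Each room holds a circuit placed by Lemma 5, so a passage through a room takes $\ell\Gamma$ cycles. Rooms exchange bits through terminals on their faces, and a room may feed itself.

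*Cables.* Take a systematic extended BCH code of length $u^9$, distance at least $2u^7$, and redundancy at most $1+9u^7\log_2u\le u^8$ [21]. Use $u^9-u^8$ of its information positions for messages.

Our decoder corrects far fewer errors than it could. If a codeword lies within distance $u^6$ of the received word, it returns that codeword's message bits. Otherwise it returns the message positions unchanged. The encoder and decoder have size $u^{O(1)}$.

Fix one of the $2d$ directions. A row of rooms in that direction contains $\sigma^{d-1}$ lines of level-$i$ cells. Split these lines into sets of $u^9$, and take each set $k$ times. This gives at most $k\sigma^{d-1}\le H$ groups. Assign them to distinct rooms of the row, in the same way in every tile.

A *cable* consists of an encoder in the room of a group, $u^9$ segments of $M$ hops along the lines of the group, and a decoder in the corresponding room of the next tile. The segments start and end on the forward faces of these rooms. Each directed edge carries at most $k$ hops, and the cables between consecutive tiles have $k_{i+1}$ message positions in total.

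The segments of $\mathcal L'$ on a directed line are intervals, at most $k_{i+1}$ of which share an edge. Each can therefore keep one message position along its whole length. Where a segment continues, we wire the decoder output to the encoder input in the same room. Unused positions carry $0$.

*Gates.* Let $r=512$. Represent a connection between two gates of $\mathcal L'$ by a bundle of $4r+1$ wires. In a *voting round*, each wire of a bundle is copied by its own tree to $4r+1$ separate majority circuits, whose outputs form a new bundle.

The gadget for a gate applies $r+1$ voting rounds to each input. It then applies $4r+1$ copies of the gate, one for each wire position. An input from a decoder is first copied into a bundle. An output to an encoder uses one wire of the bundle.

Put the gadgets of a tile in a fixed corner room. Lead every input through exactly $4H$ rooms before the gadget, and every output through exactly $4H$ rooms after it. An output walk ends in the encoder's room, or back in the corner room if it feeds another gate. The ends of each walk are at most $3H$ axis steps apart. A shortest path, some trips back and forth along a row, and a pause if parity requires it, give a walk of the right length that visits each room $O(1)$ times. For a slow gate, make one level-$i$ gate slow on each outgoing wire.

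A room now holds at most $2d$ encoders, at most $2d$ decoders, and a constant number of gadgets and passing wires. Its circuit has size at most $S=u^c$ for a suitable $c$.

Date a value entering an encoder, or leaving a decoder, by the end of that room passage. A hop of $\mathcal L'$ then takes $M\Delta+\ell\Gamma=\Delta_{i+1}$ cycles. A gate takes $(8H+1)\ell\Gamma=\Gamma_{i+1}$ cycles, plus one if it is slow.

*The induced run.* A *unit* is either the passage of one word through one cable, or one evaluation of a gadget together with its walks. Wires from a decoder to an encoder belong to the earlier cable. Call a gadget unit *good* if it contains at most $r$ faults.

In a good unit, each input has a fault-free voting round, after which its bundle is unanimous. Call the resulting bit the *agreed value*. Suppose at most $r$ wires of a bundle differ from a bit $z$. Faults in transit and in the copying trees affect at most $r$ more, so every fault-free majority circuit of the next round outputs $z$.

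Two facts follow. First, if an input bundle differs from $z$ in at most $r$ places, its agreed value is $z$. Second, each output bundle differs in at most $r$ places from the value that the gate computes from the agreed values.

Define the inputs of a good gate event to be its agreed values, and its outputs to be the values computed from them. The two facts make this consistent when one good event feeds another. Give every remaining hop input or output the actual bit at the encoder or decoder, and give all other values the bit $0$. Declare a gate event faulty if its unit is not good. Declare a hop event faulty if its output differs from its input.

*Blame.* Blame a faulty gate event on its own unit. Blame a faulty hop event on a gadget unit that feeds or reads it, if such a unit contains a fault. Otherwise blame it on its cable unit, which has then changed that message bit.

A gadget unit with $f\ge1$ faults has weight $fu^9$. It is blamed for at most four hop events, and for weight $u_{i+1}^9=512u^9$ more only if $f\ge513$. A cable unit with a gate fault has weight at least $u^9$ and is blamed for fewer than $u^9$ hop events. Both kinds satisfy (a) and (b).

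Finally, consider a cable unit with $X$ hop faults and no gate fault. If $X\le u^6$, it makes no error. Otherwise it makes at most $X$ errors, unless it decodes to a wrong codeword. That requires $X\ge2u^7-u^6\ge u^7$, and it gives at most $X+u^6\le(1+1/u)X$ errors. This proves (a) and (b). Statement (c) follows from (1) and $\Gamma_{i+1}\le s_{i+1}^2$. ∎

**Remark 8.** The construction has three further properties.

1. A fault-free run of $\mathcal L'$ lifts to one of $\mathcal L$, by evaluating each unit on the given inputs. This is a local operation.
2. If the units that produce and read a value are fault-free, that value appears on a fixed wire of $\mathcal L$ at a fixed time offset.
3. The proof still applies if a gate's function is changed at certain times. Only the corresponding evaluations of its copies need to change.

### B. Counting the faults that survive

**Lemma 9 (Wire Protection Lemma).** *There is $p_0>0$ such that, for every $I\ge1$, every level-$I$ layout is implemented by a mesh circuit of word size $b_0$ on the same physical region, with the following property. Let $Y$ be a space-time cube of side $\Lambda\ge s_I^3$. The number of induced faults in $Y$ is at most a quantity $X_Y(\mathcal F)$ that is increasing in $\mathcal F$. At noise level $p_0$,*
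$$\Pr[X_Y\ge y]\le e^{-y}\exp\!\big((3\Lambda)^4e^{\,1-u_{I-1}^3}\big).$$
*Every induced fault is within distance $s_I^3$ of a physical fault.*

*Proof.* Apply Lemma 7 repeatedly, down to level $0$. One physical fault spoils level-$0$ events within distance $1$, of total weight at most $\omega=2gu_0^9+2d$. Replace each physical fault by $\omega$ distinct *tokens* at its position, and call the set of tokens $\mathcal F_0$.

Partition space-time into nested *$i$-boxes* of side $s_i^3$. Obtain $\mathcal F_{i+1}$ from $\mathcal F_i$ by emptying each $(i+1)$-box that contains at most $u_i^4$ tokens. Each $\mathcal F_i$ is increasing in $\mathcal F$.

Let $\mathcal N_i(A)$ be the set of points within distance $s_i^3$ of $A$. We claim that every finite set $A$ of level-$i$ faults satisfies
$$\mathrm{wt}(A)\le\theta_i\,|\mathcal F_i\cap\mathcal N_i(A)|,\qquad \theta_i=\prod_{j<i}\frac{1+1/u_j}{1-1/u_j}\le2.\tag{2}$$

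This holds for $i=0$. Let $A'$ be a finite set of level-$(i+1)$ faults, and let $A$ consist of all level-$i$ faults in the units blamed for them. By (a), there are at most $\mathrm{wt}(A)/u_i^6$ such units. By (c), $\mathcal N_i(A)\subseteq\mathcal N_{i+1}(A')$, and the neighbourhood of each unit meets at most $16$ of the $(i+1)$-boxes. That neighbourhood therefore loses at most $16u_i^4$ tokens. Hence
$$\mathrm{wt}(A)\le\theta_i|\mathcal F_{i+1}\cap\mathcal N_{i+1}(A')|+\frac{32}{u_i^2}\,\mathrm{wt}(A).$$
Since $32/u_i^2\le1/u_i$, and $\mathrm{wt}(A')\le(1+1/u_i)\mathrm{wt}(A)$ by (b), this proves (2). The last assertion of the lemma follows from (2).

Call a set of tokens *$i$-dense* if the first $i$ deletion steps leave it unchanged. Let $Z_i(\xi)=\sum_D\xi^{|D|}$, summed over the $i$-dense sets in one $i$-box, including the empty set. Choose $\xi_0>0$ with
$$Z_0(\xi_0)=(1+\xi_0)^\omega\le1+M_0^{-12},$$
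and put $\xi_{i+1}=e^{-1/u_i}\xi_i$. Then $\xi_i\ge\xi_0/e$ for all $i$.

A nonempty $(i+1)$-dense set in one $(i+1)$-box has more than $u_i^4$ tokens. It is $i$-dense in each of the at most $M_i^{12}$ sub-boxes. By induction,
$$Z_{i+1}(\xi_{i+1})\le1+e^{-u_i^3}Z_i(\xi_i)^{M_i^{12}}\le1+e^{1-u_i^3}\le1+M_{i+1}^{-12}.$$

Let $Y^+$ be the union of the at most $(3\Lambda)^4$ $I$-boxes that meet $\mathcal N_I(Y)$. By (2), we may take $X_Y=2|\mathcal F_I\cap Y^+|$. The set $\mathcal F_I\cap Y^+$ is $I$-dense, because later deletions remove whole earlier boxes.

Take $p_0=(e^{-3}\xi_0)^\omega$. Any set $D$ of tokens lies in $\mathcal F_0$ with probability at most $p_0^{|D|/\omega}\le(e^{-2}\xi_I)^{|D|}$. A union bound over the $I$-dense sets in $Y^+$ with $|D|\ge y/2$ gives
$$\Pr[X_Y\ge y]\le e^{-y}Z_I(\xi_I)^{(3\Lambda)^4},$$
which implies the stated bound. ∎

## VIII. Routing a Network of Modules

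**Definition 10.** Let $R$ and $\lambda$ be positive integers. A *module network* is a cube of identical *blocks*. A block has at most $P$ *modules*, each with at most $\mu\le R^{1/100}$ terminals. In every cycle, a module computes each output bit from its current input bits, by a circuit of size at most $R^{1/100}$.

A *link* joins an output to an input in the same or an adjacent block. It has a fixed integer delay in $[(\lambda-1)R,(\lambda+1)R]$. Each terminal is on at most one link, and all blocks have the same links. An input with no source receives $0$.

A *transmission* is a link together with an emission time. A faulty transmission may present an arbitrary bit to each output circuit of the receiving module, and these bits need not agree. A *window* is a time interval $[jR,(j+1)R)$.

**Lemma 11.** *For every $C_0$ there is $\lambda\ge200$ such that the following holds for all large $R$. Every module network with $P\mu\le C_0R^{d-1}$ is implemented by a mesh circuit of word size $b_0$ with $O(R^d)$ cells per block. The number of faulty transmissions emitted by a given block in a given window is bounded by an increasing function of $\mathcal F$. At noise level $p_0$, this function exceeds $y$ with probability at most $2e^{-y}$.*

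*Proof.* Take the least $I\ge1$ with $u_{I-1}^3\ge5\ln R$. Write $s,k,\Delta,\Gamma$ for the level-$I$ parameters. Then $\log s=\Theta((\log R)^{2/3})$, so all four are $R^{o(1)}$, while $k/\log R\to\infty$. We construct a level-$I$ layout.

*Modules.* Give each output bit its own circuit, and each input bit its own copying tree. A module then fits in a room with $S=\lceil R^{3/100}\rceil$ and $\sigma=S^3$. A passage through this room takes $o(R)$ cycles.

Give each block a cube that is $n$ level-$I$ cells wide, where $\sigma$ divides $n$ and $\lambda R/200\le ns\le\lambda R/100$. Spread the modules evenly among the rows of rooms parallel to the first axis. A row receives at most $\sigma^{d-1}R^{o(1)}\le n/\sigma$ modules, so they fit.

Within each row, assign the terminals cyclically to its $\sigma^{d-1}$ lines, on the forward faces of the rooms. Each line of a block then has at most
$$\nu=P\mu/n^{d-1}+2$$
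terminals. By (1), we can make $\nu/k$ an arbitrarily small constant by taking $\lambda$ large.

*Links.* Consider a link from cell $a$ to cell $a'$. Choose a uniform cell $w$ in the source block and a uniform integer $t_1\in[1,n]$. The route has three parts.

1. Go from $a$ to $w$, changing the coordinates in the order $1,\dots,d$.
2. Make two trips out and back along the first axis, of lengths $t_1$ and $t_2$.
3. Go to $a'$, changing the coordinates in the order $d,\dots,1$.

Put an identity gate at each of the $2d+3$ turning points. A segment of length zero is a direct connection.

Parts 1 and 3 have at most $9n$ hops in total, and the required delay lies between $49n\Delta$ and $201n\Delta$. So we can choose $t_1+t_2\in(n,101n)$, depending only on $w$, such that the delay falls short by an amount in $[0,2\Delta)$. This count includes the source room and the turning gates. Make up the remainder with slow gates on the output wire in the source room, which has $10\sigma\ge2\Delta$ gates.

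Make these choices independently for the links of one block, and repeat them in all blocks. Congestion can then be computed modulo $n$.

Consider a line in direction $j$. At most $\nu n^{j-1}$ terminals agree with it in the coordinates after $j$. For each of these, the route uses the line with probability at most $n^{-(j-1)}$. Part 2 contributes at most $\nu$ further links in expectation. Each link uses an edge of the line at most an absolute constant number of times. For large $\lambda$, the Chernoff bound shows that the line has an edge with more than $k$ hops with probability $e^{-\Omega(k)}$.

The same count shows that the expected number of links turning in a given cell is $O(\nu/n)\le n^{-1/2}$. For part 2 we use that, given $w$, the first coordinate of each far end is uniform modulo $n$. Seven links turn in a given cell with probability at most $n^{-7/2}$.

By a union bound, some choice has at most $k$ hops on every directed edge and at most $54$ turning gates in every cell. This gives a level-$I$ layout. Every route stays within $110$ blocks of its source, and we add a margin of that width.

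*Faults.* A fault in an output circuit or on a route spoils one outgoing transmission. A fault in a copying tree spoils one incoming transmission. So the count for a block and window is at most the number of level-$I$ faults in a space-time cube of side $O(R)$. Lemma 9 applies, and its second factor is $\exp(O(1/R))\le2$. ∎

## IX. Computing on Encoded Arrays

### A. The component code

Let $q=256$, and write $*$ for the coordinatewise product.

**Lemma 12.** *There is an infinite sequence of admissible lengths $m$, with bounded consecutive ratios, for which the following exist with $\kappa=m/12$: a linear code $\mathcal C\subseteq\mathbb F_q^m$ of distance at least $m/2$, and linear maps $\varphi:\mathbb F_q^\kappa\to\mathcal C$ and $\psi:\mathcal C\to\mathbb F_q^\kappa$, such that*
$$\psi\varphi(x)=x,\qquad \varphi(x)*\varphi(y)\in\mathcal C,\qquad \psi\big(\varphi(x)*\varphi(y)\big)=x*y.$$
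*Circuits of size $m^{O(1)}$ correct $m/6$ errors in $\mathcal C$.*

*Proof.* The Garcia–Stichtenoth tower over $\mathbb F_{256}$ [22] has genera $\kappa\to\infty$ with bounded consecutive ratios, and $(15-o(1))\kappa$ rational places. Choose one place $P_\infty$, a further $\kappa$ message places, and a further $12\kappa$ code places.

By Riemann–Roch, evaluation of the space $\mathscr L(3\kappa P_\infty)$ at the message places is surjective. Let $\varphi$ be a linear right inverse, followed by evaluation at the code places. Let $\mathcal C$ be the evaluation of $\mathscr L(6\kappa P_\infty)$ at the code places. This evaluation is injective, with designed distance $6\kappa$. Let $\psi$ evaluate the corresponding function at the message places. The three identities follow.

The basic algorithm of [23] corrects $\lfloor(d^*-1-\text{genus})/2\rfloor$ errors in polynomial time from precomputed bases, where $d^*$ is the designed distance. Here this is at least $2\kappa$. ∎

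### B. Programs

Let $h$ be an absolute constant, chosen below, and put $J=dh$. A *plane* assigns to each block an array over $\mathbb F_q$ with $J$ axes of length $\kappa$. An *instruction* forms a new plane by computing, in every block,
$$(B_1\otimes\dots\otimes B_J)(x\circ y).$$
The $B_j$ are fixed $\kappa\times\kappa$ matrices, and $\circ$ is $+$ or $*$. Each operand is zero, or is the array of an earlier plane in the same block or in a specified adjacent block. Missing blocks hold zero. A *program* is a list of instructions that maps a tuple of state planes to a new tuple of the same length.

**Lemma 13.** *For every $K$ there is $C$ such that the following holds for admissible $m\ge C$. A program with at most $K$ instructions and at most $K$ state planes, on a cube of $n_B$ blocks, is iterated at noise level $p_0$ by a mesh circuit of word size $b_0$. The circuit has at most $Cn_Bm^J$ cells, period at most $Cm^h$, and error $n_Be^{-m^J/C}$.*

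The proof occupies the rest of this section.

Add copy instructions so that the program is layered, with a first layer that copies the state planes. Its last layer feeds its first. Encode every array by $\varphi^{\otimes J}$. By multilinearity, $\varphi^{\otimes J}x\circ\varphi^{\otimes J}y$ lies in $\mathcal C^{\otimes J}$, and $\psi^{\otimes J}$ maps it to $x\circ y$.

An instruction is executed by a *sweep* of $J$ stages. Stage $j$ takes every line of the array in direction $j$, corrects it in $\mathcal C$, and applies $\varphi B_j\psi$. Stage $1$ first combines the two operands symbol by symbol. Without errors, each such line is in $\mathcal C$, and the sweep outputs the encoding of the required array.

### C. Assigning lines to modules and times

Let $Q=2Jm$, $R=Q^h$ and $P_0=R^{d-1}/Q$. For an index $a\in\{0,\dots,m-1\}^J$, write $|a|=\sum_ia_i$ and define
$$A_j(a)=(a_1,\dots,a_{J-1})-|a|\,e_j .$$
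Here $e_1,\dots,e_{J-1}$ are the unit vectors and $e_J=0$. The address $A_j(a)$ does not depend on $a_j$, and it determines all other coordinates of $a$. It therefore names the line through $a$ in direction $j$.

Add $Jm$ to each coordinate of the address to obtain $J-1$ digits in base $Q$. Read the first $h$ digits as a time offset in $[0,R)$. Read the rest as the name of one of $P_0$ modules. Each stage of each instruction has its own $P_0$ *data modules*.

Number the stages consecutively through successive layers and iterations as $z=1,2,\dots$. Stage $z$ runs in the window that starts at $(z\lambda-2)R$. It processes each line at the module and offset given by its address. The period is $\tau=\lambda RJ\cdot(\text{number of layers})$.

When symbol $a$ passes from direction $j$ to the next direction $j'$, its address changes by
$$A_{j'}(a)-A_j(a)=|a|\,(e_j-e_{j'}).$$
Thus the destination and delay depend only on the source module and on $|a|$. For each consumer, a module needs one link for each of the fewer than $Jm$ values of $|a|$. The delays lie within $R$ of $\lambda R$. The symbols of a line have distinct values of $|a|$, so no link is used twice in one cycle. A link for a symbol consists of eight links for bits.

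A data module needs only the time modulo $\tau$ to know which line, if any, it should process. When there is none, it outputs zeros.

### D. The clock

Choose distinct codewords $\chi(t)\in\mathcal C$ for $t\in\mathbb Z_\tau$, by applying $\varphi$ to the digits of $t$.

Choose pairs $(v_i,\delta_i)\in\mathbb Z_{P_0}\times\{0,\dots,R-1\}$ for $i=1,\dots,m$. We require that every nontrivial character of $\mathbb Z_{P_0}\times\mathbb Z_R$ have average at most $1/48$ in absolute value on these pairs. Random pairs work for large $m$ by Hoeffding's inequality, since there are only $m^{O(1)}$ characters.

Each block has $P_0$ *clock modules*. Identify module names with $\mathbb Z_{P_0}$. Every clock or data module named $v$ has $m$ clock inputs. Input $i$ comes from clock module $v-v_i$ with delay $\lambda R+\delta_i$. The module decodes these $m$ symbols to an estimate $\hat t$ of the time. A clock module then sends the symbol $\chi(\hat t+\lambda R+\delta_i)_i$ on its outgoing links of index $i$.

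Each block now has $O(P_0)$ modules with $O(m)$ terminals each, and these constants do not depend on $\lambda$. For large $m$, each output has a circuit of size $m^{c_1}$, where $c_1\ge2$ is an absolute integer. We take $h=100c_1$. Lemma 11 then applies and determines $\lambda$.

### E. The initial configuration

Before time $-R$, replace the module functions by prescribed outputs. The clock modules send the correct symbols. The last-stage modules send the encoded initial state during the window of stage $0$. All other outputs are zero.

Lift the resulting fault-free run to the physical circuit by Remark 8, and let $\mathrm{Enc}$ be its configuration at time $0$. The replacements affect only negative physical times. So this past, followed by any noisy future of the actual circuit, is a run to which Lemma 11 applies. The initial contents of a cell depend only on data within $110$ blocks of it.

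Put
$$y=\frac{m^J}{10^4\cdot144^J}.$$
Let $\mathcal G$ be the event that the bound of Lemma 11 is at most $y$ for every block and every window up to time $(T+1)\tau$. We need not consider windows before time $-O(R)$, which have no faulty transmissions. A union bound gives
$$\Pr[\mathcal G\text{ fails}]\le O(n_BT)\,e^{-y}\le n_BT\,e^{-m^J/C}.$$
From now on we assume $\mathcal G$.

### F. Bounding clock errors

Call a module *lost* at a given time if more than $m/6$ of its clock inputs are faulty or were sent by a lost module. No module is lost before time $-R$. If a module is not lost, each of its output circuits finds the correct time.

We claim that, in each block and window, there are at most $48y/m$ lost module-time pairs in the family of clock modules, and in each family of $P_0$ data modules.

Use induction on the window. Its clock inputs were sent in two earlier windows. Let $W\subseteq\mathbb Z_{P_0}\times\mathbb Z_R$ be the set of lost clock pairs in those windows, with times reduced modulo $R$. Then $|W|\le96y/m$, so its density $\beta$ is at most $1/24$.

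Let $f(v,t)=\frac1m\sum_i\mathbf 1_W(v-v_i,t-\delta_i)$. This bounds the fraction of inputs from lost senders. Parseval's identity gives
$$\sum_{v,t}(f(v,t)-\beta)^2\le|W|/48^2.$$
Hence $f>1/12$ at no more than $|W|/4\le24y/m$ points. At most $2y$ of the incoming clock transmissions are faulty, so at most $24y/m$ pairs have more than $m/12$ faulty inputs. Every lost pair is of one of these two kinds, which proves the claim.

### G. Bounding data errors

Call a line *bad* at a stage if its module is lost when it is scheduled, or if more than $m/6$ of its positions receive an operand from a bad line or through a faulty transmission. A line that is not bad emits the correct symbols.

Fix a sweep in a block. Let $U_j$ be the union of its bad lines at stage $j$. Let $U_0$ be the union of the final bad sets of its operands, which are empty for the initial state. We show by induction on sweeps that
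$$|U_J|\le y^*:=100\cdot12^Jy.\tag{3}$$

Let $X_j$ be the set of positions that enter stage $j$ through a faulty transmission or lie on a line whose module is lost. Then $|X_j|\le2y+48y=50y$.

For a set $U$, let $\Psi_j(U)$ be the union of the lines in direction $j$ that contain more than $m/12$ points of $U$. Then $|\Psi_j(U)|\le12|U|$. We follow old and new errors separately:
$$O_0=U_0,\quad O_j=\Psi_j(O_{j-1});\qquad D_0=\emptyset,\quad D_j=\Psi_j(D_{j-1}\cup X_j).$$
A bad line has more than $m/6$ points in $U_{j-1}\cup X_j$. Therefore $U_j\subseteq O_j\cup D_j$ for all $j$.

By induction on $j$, membership in $O_j$ does not depend on the first $j$ coordinates. So $O_J$ is either empty or the whole array. Since $|O_J|\le12^J\cdot2y^*<m^J$, it is empty. Also $|D_J|\le50y\sum_{j=1}^J12^j\le y^*$. This proves (3).

### H. Reading the result

Given the configuration at time $j\tau$, the map $\mathrm{Dec}$ continues the circuit without faults for $\lambda R$ cycles. The fault set of this run is a subset of $\mathcal F$, so $\mathcal G$ still holds.

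During these cycles, the encoded state planes reach the first stage of the next iteration. They arrive more than $R$ cycles after the last fault. By Remark 8 and (2), the arriving bits can be read from fixed cells at fixed time offsets. Each array has at most $y^*+y\le2y^*$ errors. A noiseless sweep removes them all, by the argument for $O_J$, and $\psi^{\otimes J}$ returns the state.

Both $\mathrm{Enc}$ and $\mathrm{Dec}$ have polynomial-size circuits and range $O(R)$. Since $R=O(m^h)$, Lemma 13 is proved. ∎

## X. The Main Theorems

### A. Mesh circuits

*Proof of Theorem 3.* Add to the state of each cell a fixed nonzero label that describes its update function. Give cells outside the circuit the label and state zero. All cells now follow one rule on $O(1)$ bits, and this rule preserves the zero configuration. Each new bit is therefore a polynomial over $\mathbb F_2\subset\mathbb F_q$, without constant term, in the bits of the cell and its neighbours.

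Cut the grid into blocks of side $\kappa^h$. Write each of the $d$ coordinates within a block as $h$ digits in base $\kappa$. Each bit of the cell state then gives a plane.

A shift by one along an axis is a sum of $h+1$ tensor products, one for each length of the carry. For $j\le h$, the $j$th term sends the lower digits from $\kappa-1$ to $0$, increments digit $j$ without overflow, and fixes the other digits. The last term sends all $h$ digits from $\kappa-1$ to $0$ and reads from the adjacent block. Negative shifts are similar, and diagonal shifts are compositions.

So $F$ is a program of constant length. Apply Lemma 13 with the least admissible $m\ge C$ for which $m^J\ge CL$. Then $m^J=O(L)$, and the period is $O(L^{1/d})$. There are $n_B=\lceil N^{1/d}/\kappa^h\rceil^d\le N$ blocks, so the error is at most $Ne^{-L}$. The number of cells is $O(N+L)=O(N)$. ∎

### B. Algorithms on graphs

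*Proof of Theorem 4.* Add isolated vertices so that $N=2^n$ and $n$ is large. By König's edge-colouring theorem, the relation "reads the state of" is covered by $d_{\max}+1$ permutations of $\{0,1\}^n$. We move one copy of the states along each of them.

By Beneš's theorem [24], each permutation is a product of $2n$ layers, acting on the coordinates $1,\dots,n,n,\dots,1$. A layer swaps some pairs of addresses that differ only in its coordinate.

Split the $n$ address bits into $J$ groups. An *elementary move* either flips the first bit of one group or rotates one group by one place, in either direction. Alternating layers and rotations realizes each permutation in $4n$ steps. In each step, every position copies from itself or along an elementary move. One more step applies the vertex updates and duplicates the new states.

Put $n'=4n+1$ and consider a machine on $\{0,1\}^n\times\mathbb Z_{n'}$. Column $j$ performs step $j$ on the contents of column $j-1$, and column $0$ performs the updates. Each position needs only a constant-size label. After $n'$ steps, column $0$ has advanced by one round.

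Attach the column index to the first group. Choose the group lengths so that all $J$ axes have length $O((Nn)^{1/J})$. The column shift, composed with any elementary move, is a tensor product. So one step of this machine is a program of constant length on one block.

Apply Lemma 13 with $m^J=\Theta(N\log N)$, taking the constant large enough that $n'e^{-m^J/C}\le e^{-N}$. A round takes $O(n'm^h)=O(N^{1/d}\log^{1+1/d}N)$ cycles. ∎

## XI. A Lower Bound for Encoded AND Gates

### A. The bound

Like von Neumann's scheme and Spielman's, ours returns to a fixed codeword after each layer of gates. For XOR this is free, since a linear code can be added bit by bit. For AND it is not.

**Definition 14.** An *AND step* on $N$ bits with distance $L\ge1$ is a mesh circuit with $V$ cells and word size $b$, run for $\tau\ge1$ cycles, that satisfies the following conditions.

1. The operands $x,y\in\{0,1\}^N$ have arbitrary separate encodings $\eta(x)$ and $\eta'(y)$, with $b$ bits per cell. Each cell starts in a state determined by its two symbols.
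2. The output consists of at most $bV$ specified bits of the run.
3. Without faults, the output is $\gamma(x\wedge y)$, for a fixed code $\gamma$ of minimum distance at least $L$.

If output bits are flipped independently with constant probability, then error probability $e^{-L}$ requires distance $\Omega(L)$.

**Theorem 15.** *Every AND step has energy $V\tau\ge NL^{1/d}/(3b^{1+1/d})$.*

*Proof.* For an output position $j$, let $I_j$ be the set of $i$ with $\gamma(e_i)_j\ne\gamma(0)_j$, where $e_i$ is now the $i$th unit vector of $\{0,1\}^N$. The distance condition gives $\sum_j|I_j|\ge NL$.

Output $j$ is determined by $y$ and by the symbols of $\eta(x)$ in at most $(2\tau+1)^d$ cells. For $y=e_i$ with $i\in I_j$, this output reveals $x_i$. So those symbols determine $x_i$ for all $i\in I_j$, and $|I_j|\le b(2\tau+1)^d$.

It follows that $V(3\tau)^d\ge NL/b^2$. Also $V\ge N/b$, since $\gamma$ is injective. Multiplying gives $(3V\tau)^d\ge N^dL/b^{d+1}$. ∎

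**Remark 16.** For $L\le N$, our noise-tolerant construction gives AND steps that meet this bound up to a constant. Load $x$ into the blocks whose first coordinate is $0$ modulo $600$, and $y$ into those where it is $300$. Each cell then initially depends on only one operand. Apply Lemma 13 to the program that moves $x$ by $300$ blocks and multiplies. The output code has distance at least $(m/2)^J$, so $m^J=\Theta(L)$ gives $V=O(N)$ and $\tau=O(L^{1/d})$.

### B. Limitations of this result

Theorem 15 does not show that Theorem 3 is optimal among all simulations. It excludes schemes whose representation of a value depends on its history.

The upper bounds assume transient faults, a synchronous clock tick, and noiseless encoding and decoding at the two ends. Theorem 3 does not cover circuits with instantaneous long wires. The constants are enormous and the threshold $p_0$ is very small, so the results are statements about scaling.

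## XII. Conclusion

On a noisy mesh in two or three dimensions, with encoded input and output, any mesh computation on $N$ cells can be given failure probability $Ne^{-L}$ per step, for $1\le L\le N$. The cost is a constant factor in space and a factor $O(L^{1/d})$ in time. This is the same factor that governs the energy of decoding on perfect hardware. Several questions remain.

- Is an overhead of order $L^{1/d}$ necessary without the fixed-codeword assumption?
- Can the same overhead be reached by a translation-invariant cellular automaton?
- Does the result extend to permanent defects or to asynchronous cells?
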